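\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\KLxy}{D\bigl(\xi(\cdot\mid x)\,\big\|\,\xi(\cdot\mid y)\bigr)}

\title{Robustness and Privacy of Posterior Sampling\\ through Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample from a Bayesian posterior protects the data when nearby datasets have
nearby posteriors. Dimitrakakis, Nelson, Zhang, Mitrokotsa and Rubinstein gave
bounds of this kind for log-likelihoods that are Lipschitz in the data, with a
Lipschitz constant that is either bounded or exponentially concentrated under
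the prior. We give a short proof of their privacy theorem and of the robustness
theorem behind it. One use of Jensen's inequality treats both assumptions and
all distances at once, replacing an exponential-moment calculation and a
chaining argument. The proof holds on every pseudo-metric space of datasets.
It recovers the original constants, and lowers their dependence on the ratio of
maximum to marginal likelihood from linear to logarithmic. An example shows that
the robustness bound needs this logarithm.
\end{abstract}

\section{Introduction}

Bayesian inference turns a dataset into a probability distribution over
parameters. A draw from that distribution is already random, so when the data
are sensitive one may hope to publish it without adding noise. Differential
privacy \citep{dwork} makes the hope precise: the law of the published value
should change little when the data change little.

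\citet{source} gave two conditions under which this happens.\footnote{We refer
throughout to the arXiv version of their paper, as revised in December 2016.}
The first is a uniform bound on the Lipschitz constant of the log-likelihood.
The second lets that constant be unbounded, provided it has an exponential tail
under the prior. Their main theorem says that the posterior is differentially
private under either condition. It rests on a robustness theorem, which bounds
the Kullback--Leibler (KL) divergence between posteriors. The uniform case is
easy. Nearly all the work goes into bounding a ratio of marginal likelihoods
under the second condition.

\emph{Summary of the argument.} The ratio of the marginal likelihoods of two
datasets $x,y$ is a posterior average of likelihood ratios. Bounding this
average from above calls for an exponential moment of the Lipschitz constant,
which may be infinite. Bounding it from \emph{below} calls only for the first
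moment, by Jensen's inequality. The lower bound is enough, because exchanging
$x$ and $y$ inverts the ratio. This observation has the following consequences.
\begin{itemize}
\item Both theorems follow in a few lines, with the original hypotheses and
constants. The only tools are convexity of the exponential and the formula for
a mean as the integral of a tail.
\item The proof looks at $x$ and $y$ alone. It needs no datasets lying between
them, and so covers discrete spaces that the original chaining step does not
reach.
\item Under the second condition the same lines give smaller constants, and
they work for every positive tail rate.
\end{itemize}

\emph{Paper organisation.} Section~\ref{sec:setting} fixes notation and recalls
the assumptions. Sections~\ref{sec:robust} and~\ref{sec:privacy} state the
robustness and privacy theorems, and Section~\ref{sec:example} tests them on an
example. Section~\ref{sec:discussion} compares the argument with earlier ones.
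The complete proof is in Appendix~\ref{app:main}, and the example is verified in
Appendix~\ref{app:example}.

\section{Problem Setting}\label{sec:setting}

The setting and both assumptions are those of \citet{source}.

\subsection{Definitions and Notation}

\subsubsection{Bayesian Inference}
Datasets form a set $\CS$ with a pseudo-metric $\rho$. A parameter
$\theta\in\Theta$ has prior $\xi$ and gives the dataset $x$ likelihood
$p_\theta(x)$. The marginal likelihood
$\phi(x)=\int p_\theta(x)\dd\xi(\theta)$ is positive and finite, so that the
posterior is defined:
\[
\xi(B\mid x)=\int_B w_x\dd\xi,
\qquad\text{where}\qquad
w_x(\theta)=\frac{p_\theta(x)}{\phi(x)}.
\]
Here and below, $B$ is a measurable subset of $\Theta$. The largest ratio of
likelihood to marginal likelihood is
\[
C=\sup_{x,\theta}w_x(\theta).
\]
This is the constant $C_\xi^{\mathcal F_\Theta}$ of the original paper. Each
$w_x$ has prior mean one, so $C\ge1$. In any bound involving $C$ we take it to
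be finite.

\subsubsection{Privacy}
The posterior is \emph{$(\epsilon,\delta)$-differentially private under $\rho$}
when
\[
\xi(B\mid x)\le e^{\epsilon\rho(x,y)}\,\xi(B\mid y)+\delta\rho(x,y)
\qquad\text{for all }x,y,B.
\]
This is a guarantee for the mechanism that releases one posterior sample.

\subsection{The Main Assumptions}

Let $\ell(\theta)\in[0,\infty]$ be the Lipschitz constant of
$x\mapsto\ln p_\theta(x)$ with respect to $\rho$. It is infinite if $p_\theta$
vanishes somewhere.

\begin{assumption}[Lipschitz continuity]\label{ass:1}
For some $L<\infty$, every $\theta$ has $\ell(\theta)\le L$.
\end{assumption}

\begin{assumption}[Stochastic Lipschitz continuity]\label{ass:2}
For some $c,L_0>0$, the prior satisfies $\xi(\ell>t)\le e^{-c(t-L_0)}$ whenever
$t\ge L_0$.
\end{assumption}

In either case $\{\ell=\infty\}$ is null for the prior, hence for every
posterior, and we discard it. The remaining likelihoods are positive and
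satisfy
\begin{equation}\label{eq:lip}
e^{-\ell(\theta)\rho(x,y)}\le\frac{p_\theta(x)}{p_\theta(y)}
\le e^{\ell(\theta)\rho(x,y)}.
\end{equation}
The quantity that drives the proof is the posterior mean of
$\ell$,\footnote{No measurability hypothesis is added here. We use only
\eqref{eq:lip} and the assumed bound on $\ell$. One may therefore replace $\ell$
by $L$ under Assumption~\ref{ass:1}, or by $\max\{\ell,L_0\}$ under
Assumption~\ref{ass:2}, whose statement already requires that function to be
measurable.}
\[
m(x)=\int\ell(\theta)\dd\xi(\theta\mid x).
\]

\begin{lemma}\label{lem:mean}
Under Assumption~\ref{ass:1}, $m(x)\le L$ for all $x$. Under
Assumption~\ref{ass:2}, for all $x$,
\[
m(x)\le M:=L_0+\frac{1+\ln C}{c}.
\]
\end{lemma}

\subsection{Summary of Results}

Under Assumption~\ref{ass:1}, \citet{source} bound the KL divergence by $2L\rho$
and obtain $(2L,0)$-differential privacy. Under Assumption~\ref{ass:2} with
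$c>1$, they bound the KL divergence by $K\rho$ and the change in any posterior
probability by $\sqrt{K\rho/2}$, where
\[
K:=C\,(1+2L_0+c^{-1}).
\]
We prove all four statements, with $2M$ in place of $K$. This is at least as
strong: since $C\ge1$ and $1+\ln C\le C$,
\begin{equation}\label{eq:compare}
M\le C\,(L_0+c^{-1}),
\qquad\text{and hence}\qquad
2M\le K\quad\text{if }c\ge1.
\end{equation}

\section{Robustness of the Posterior Distribution}\label{sec:robust}

The key step compares two posterior densities at a single parameter.

\begin{lemma}\label{lem:key}
For all $x,y\in\CS$ with $m(y)<\infty$, and all $\theta$,
\[
\ln\frac{w_x(\theta)}{w_y(\theta)}\le\bigl(\ell(\theta)+m(y)\bigr)\,\rho(x,y).
\]
\end{lemma}

The mean of the left side under $\xi(\cdot\mid x)$ is, by definition, the KL
divergence between the two posteriors. Robustness follows.

\begin{theorem}[Robustness]\label{thm:kl}
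Let $x,y\in\CS$.
\begin{enumerate}
\item Under Assumption~\ref{ass:1},
\[
\KLxy\le2L\rho(x,y).
\]
\item Under Assumption~\ref{ass:2},
\[
\KLxy\le2M\rho(x,y).
\]
If $c\ge1$, this is at most $C(1+2L_0+c^{-1})\rho(x,y)$.
\end{enumerate}
\end{theorem}

\section{Privacy of the Posterior Distribution}\label{sec:privacy}

We now state the main theorem. The type of guarantee depends on the assumption.

\begin{theorem}[Privacy]\label{thm:dp}
Let $x,y\in\CS$ and let $B\subseteq\Theta$ be measurable.
\begin{enumerate}
\item Under Assumption~\ref{ass:1},
\[
\xi(B\mid x)\le e^{2L\rho(x,y)}\,\xi(B\mid y),
\]
which is $(2L,0)$-differential privacy under $\rho$.
\item Under Assumption~\ref{ass:2},
\[
|\xi(B\mid x)-\xi(B\mid y)|\le\min\{1,M\rho(x,y)\}\le\sqrt{M\rho(x,y)}.
\]
If $c\ge1$, this is at most $\sqrt{\frac C2(1+2L_0+c^{-1})\rho(x,y)}$. For every
$c>0$, the posterior is $\bigl(0,\sqrt{C(L_0+1/c)}\bigr)$-differentially private
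under $\sqrt\rho$.
\end{enumerate}
\end{theorem}

The second claim, like the original, is informative only at small distances.
Since Lemma~\ref{lem:key} is pointwise, it also gives a bound at any distance
with as small an additive error as we wish.

\begin{corollary}\label{cor:approx}
Under Assumption~\ref{ass:2}, let $\delta\in(0,1)$ and
$\epsilon=2M+c^{-1}\ln(1/\delta)$. Then, for all $x,y,B$,
\[
\xi(B\mid x)\le e^{\epsilon\rho(x,y)}\,\xi(B\mid y)+\delta.
\]
\end{corollary}

For datasets at Hamming distance one, this is the classical
$(\epsilon,\delta)$ guarantee.

\section{An Example Satisfying the Assumptions}\label{sec:example}

A standard conjugate pair shows how much room is left in
Theorem~\ref{thm:kl}, and why it matters that we use only a first moment.

\begin{lemma}[Bernoulli observations, uniform prior]\label{lem:bernoulli}
Fix $c>0$ and let $\rho$ be $c$ times the Hamming distance on $\CS=\{0,1\}^n$.
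Let the coordinates be independent Bernoulli$(\theta)$ variables, with $\theta$
uniform on $(0,1)$. Then Assumption~\ref{ass:2} holds with rate $c$ and
$L_0=c^{-1}\ln2$, and $C=n+1$. Moreover:
\begin{enumerate}
\item For $x=(0,\dots,0)$ and $y=(1,\dots,1)$,
\[
\KLxy\ge\frac{\ln C}{c}\,\rho(x,y).
\]
\item For every pair $x\ne y$, the moment
$\int e^{\ell(\theta)\rho(x,y)}\dd\xi(\theta)$ is infinite.
\end{enumerate}
\end{lemma}

Here $M=c^{-1}(1+\ln2+\ln C)$, so the second bound of Theorem~\ref{thm:kl} is
attained up to a factor $2+o(1)$ as $n\to\infty$. On the other hand, the moment
on which the original proof relies is infinite for all distinct datasets, even
when $c>1$.

\section{Discussion}\label{sec:discussion}

Under Assumption~\ref{ass:2}, the proof of \citet{source} has four stages. It
bounds the likelihood term of the divergence by a theorem of \citet{norkin} and
a tail integral. It bounds the marginal term for $\rho(x,y)\le c-1$ by
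estimating $\int e^{\ell\rho}\dd\xi$. It reaches larger distances through a
chain of intermediate datasets. Finally, it passes from robustness to privacy by
Pinsker's inequality. We keep their tail integral, applying it to the posterior.
The two middle stages become the single line \eqref{eq:jensen}, and neither
Norkin's theorem nor Pinsker's inequality is needed.

This also removes two difficulties from the original argument. The intermediate
datasets need not exist, a point its authors raise in a footnote; in
Lemma~\ref{lem:bernoulli}, no two distinct datasets are within distance $c-1$.
Also, the moment estimate gives
$\ln(\phi(x)/\phi(y))\le\ln C+(1+L_0)\rho(x,y)$, and the term $\ln C$ cannot be
absorbed into a multiple of $\rho(x,y)$ at small distances. The two theorems are
nevertheless true as stated.

\subsection{Related Work}

The ingredients of our proof are classical. The contribution is to see that they
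give both theorems in full. We know of no earlier derivation of the stochastic
Lipschitz case along these lines.

\subsubsection{Ratios of Normalising Constants}
The use of Jensen's inequality in \eqref{eq:jensen} is the Gibbs--Bogoliubov
inequality of statistical mechanics, with $\phi$ as the partition function.
\citet[Theorem~1]{dellesite} give its two-sided form and earlier references.
For the KL bound, it amounts to adding the reverse divergence so that the
normalising constants cancel. \citet{aminian} use such a cancellation to study
generalisation of Gibbs posteriors.

\subsubsection{Differential Privacy}
Under Assumption~\ref{ass:1}, the privacy proof is essentially that of the
exponential mechanism \citep{mcsherry}; see also \citet{wang}. That case was
already short, and we only obtain it as an instance of Lemma~\ref{lem:key}. For
unbounded sensitivity, \citet{minami} treat convex Lipschitz losses.
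\citet{hu} treat contaminated likelihoods, setting aside an event of small
posterior probability as we do in Corollary~\ref{cor:approx}. \citet{zhou} write
the ratio of marginals as a posterior expectation, which is the equality in
\eqref{eq:jensen}. They go on to bound R\'enyi divergences through exponential
moments, and recover the uniform case of the privacy theorem.

\subsubsection{Stability of Posteriors}
The closest results come from Bayesian inverse problems. \citet{sprungk} bounds
distances between posteriors by prior norms of the difference of
log-likelihoods, and \citet{cvetkovic} add refinements and lower bounds. For
prior-integrable log-likelihoods, Sprungk's Theorem~8 already implies the bound
$C(L_0+c^{-1})\rho(x,y)$ on total variation, and so the original form of
Theorem~\ref{thm:dp}(2). Linearity in $\rho$ is therefore not new. That route
uses the triangle inequality and an estimate of the difference of the
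normalising constants, both of which we avoid by ordering the two marginals.
Sprungk's KL bound divides by the smaller of the two normalising constants.
Applied directly, it leaves the ratio $\phi(x)/\phi(y)$ to be controlled, which
is what \eqref{eq:jensen} does.

\subsection{Future Directions}
The second claims of both theorems use Assumption~\ref{ass:2} only to bound
$\sup_x m(x)$. In conjugate families $m$ can often be computed exactly, which
may give useful guarantees even when $C$ is infinite. We have not tried to close
the factor of two left by Lemma~\ref{lem:bernoulli}.

\appendix

\section{Proofs of Main Results}\label{app:main}

Throughout, $\rho$ stands for $\rho(x,y)$.

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
The first claim is immediate. For the second, put $L_1=L_0+c^{-1}\ln C\ge L_0$.
Since $w_x\le C$,
\begin{equation}\label{eq:tail}
\xi(\ell>t\mid x)\le C\,\xi(\ell>t)\le e^{-c(t-L_1)}\qquad(t\ge L_1).
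\end{equation}
Hence $m(x)=\int_0^\infty\xi(\ell>t\mid x)\dd t\le L_1+c^{-1}=M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By the definition of the posterior, \eqref{eq:lip} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\frac{\phi(x)}{\phi(y)}
=\int\frac{p_\theta(x)}{p_\theta(y)}\dd\xi(\theta\mid y)
\ge\int e^{-\ell(\theta)\rho}\dd\xi(\theta\mid y)
\ge e^{-m(y)\rho}.
\end{equation}
Therefore
\[
\frac{w_x(\theta)}{w_y(\theta)}
=\frac{p_\theta(x)}{p_\theta(y)}\cdot\frac{\phi(y)}{\phi(x)}
\le e^{\ell(\theta)\rho}\,e^{m(y)\rho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Integrating Lemma~\ref{lem:key} against $\xi(\cdot\mid x)$ bounds the divergence
by $(m(x)+m(y))\rho$. Now apply Lemma~\ref{lem:mean} and \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Under Assumption~\ref{ass:1}, Lemma~\ref{lem:key} gives $w_x\le e^{2L\rho}w_y$.
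Integrate over $B$.

The second claim is symmetric in $x$ and $y$, so suppose $\phi(y)\le\phi(x)$.
Then \eqref{eq:lip} gives
\[
w_y\ge e^{-\ell\rho}\,w_x\ge(1-\ell\rho)\,w_x .
\]
Integrating over $B$ yields $\xi(B\mid x)-\xi(B\mid y)\le m(x)\rho\le M\rho$.
Replacing $B$ by its complement changes the sign of the left side, so its
absolute value is at most $\min\{1,M\rho\}\le\sqrt{M\rho}$. The remaining
statements follow from \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Take $t=L_1+c^{-1}\ln(1/\delta)$, so that $t+M\le\epsilon$. On
$B\cap\{\ell\le t\}$, Lemmas~\ref{lem:mean} and~\ref{lem:key} give
$w_x\le e^{\epsilon\rho}w_y$. By \eqref{eq:tail}, the rest of $B$ has
probability at most $\delta$ under $\xi(\cdot\mid x)$.
\end{proof}

\section{Proof of the Example}\label{app:example}

\begin{proof}[Proof of Lemma~\ref{lem:bernoulli}]
Flipping one coordinate changes the log-likelihood by
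$\pm\ln\frac{\theta}{1-\theta}$. Thus
$\ell(\theta)=c^{-1}\bigl|\ln\frac{\theta}{1-\theta}\bigr|$, and for $t\ge0$,
\[
\xi(\ell>t)=\frac{2}{1+e^{ct}}\le e^{-c(t-L_0)}.
\]
If $x$ has $k$ ones, then
$w_x(\theta)=(n+1)\binom nk\theta^k(1-\theta)^{n-k}\le n+1$. Taking $k=0$ and
$\theta\to0$ shows that $C=n+1$.

For the first claim, $\ln(w_x/w_y)=n\ln\frac{1-\theta}{\theta}$. Under
$\xi(\cdot\mid x)$, the parameter has distribution function
$F(u)=1-(1-u)^{n+1}$. So $-\ln(1-\theta)$ is exponential with mean $1/(n+1)$,
while $-\ln\theta$ has mean
\[
\int_0^1\frac{F(u)}{u}\dd u=\sum_{j=0}^{n}\int_0^1(1-u)^j\dd u
=\sum_{j=1}^{n+1}\frac1j .
\]
The divergence is therefore $n\sum_{j=1}^n1/j\ge n\ln(n+1)$. This is the stated
bound, since $\rho(x,y)=cn$.

For the second claim, $x\ne y$ implies $\rho(x,y)\ge c$. Then
$e^{\ell(\theta)\rho(x,y)}\ge(1-\theta)/\theta$, which is not integrable on
$(0,1)$.
\end{proof}

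\end{document}
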